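\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tp}{top}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Sensor Permissions in Mobile Crowdsourcing:\\ Three Quarters of the Oracle's Performance\\ Is Attainable and Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In context-aware mobile crowdsourcing, a local controller in a worker's device learns how her performance depends on her context, and a platform selects workers accordingly. The worker decides which sensors the controller may read. We ask whether it is in her interest to grant this permission, and what it costs the platform to make it so. We show that every algorithm with sublinear regret can make withholding strictly dominant for all workers, and then guarantees no more than random selection. We propose a hierarchical online learning algorithm under which granting a sensor never lowers a worker's probability of being requested. This holds exactly, for every task and every horizon. For independent, stationary worker contexts and arbitrary sequences of tasks, budgets and worker availability, the algorithm attains $3/4$ of the performance of an oracle that reads all sensors, up to a sublinear term. It needs no additional payments and keeps contexts on the devices. Finally, we prove that no algorithm guarantees a constant larger than $3/4$, even in its best Bayes--Nash equilibrium.
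\end{abstract}

\section{Introduction}
\textit{Mobile crowdsourcing} (MCS) hands small tasks to people who carry mobile devices. How well a worker does depends on her situation, such as her location or activity. Klos n\'ee M\"uller, Tekin, van der Schaar and Klein~\cite{HCL} exploit this with \textit{Hierarchical Context-aware Learning} (HCL). A \textit{local controller} (LC) in each device learns the worker's context-specific performance, and the \textit{mobile crowdsourcing platform} (MCSP) requests the workers with the highest estimates.

A distinctive feature of that model is that each worker chooses the context dimensions that her LC may access. The regret of HCL is measured against an oracle that sees the same dimensions. The permissions are thus taken as given, although they affect how much work each worker is offered.

Consider two workers who compete for one request per task. Worker~1 has performance $1$ in a situation that occurs $2\%$ of the time, and $0$ otherwise. Worker~2 always has expected performance $0.018$. If worker~1 grants the sensor that detects the situation, she receives $2\%$ of the requests in the long run. If she withholds it, she always looks like the better worker and receives all of them. She will withhold it, and the MCSP loses almost half of the attainable performance while its measured regret stays sublinear. Penalizing refusals is costly too, because a refusal looks like a missing sensor or a sincere privacy objection.

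We therefore ask: \textit{How much of the performance of the fully informed oracle can be guaranteed when workers set their permissions in their own interest?} The answer is $3/4$. In detail, our contributions are the following. $(i)$~We propose an online learning algorithm under which granting all sensors is a dominant strategy, and which attains $3/4$ of the oracle's performance up to a sublinear term. This holds for every number of workers and all task budgets. $(ii)$~We show that every algorithm with sublinear regret can be reduced to a fraction $m/W$ of the oracle's performance when $m$ out of $W$ workers are requested. Random selection already guarantees this fraction. $(iii)$~We show that $3/4$ cannot be improved, even by a centralized algorithm with free quality assessments and a prior over the workers. $(iv)$~We show that the demands on the mobile devices are of the same order as in HCL.

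Sec.~\ref{S2} discusses earlier work and Sec.~\ref{S3} sets up the model. Sec.~\ref{S4} presents the algorithm and Sec.~\ref{S5} states the results. Sec.~\ref{S6} evaluates an example and Sec.~\ref{S7} concludes. The proofs are in the appendices.

\section{Related Work}\label{S2}
\begin{table*}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Comparison with related work on selection and disclosure.}
\label{T1}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \cite{HCL,Nika} & \cite{Buening} & \cite{Banerjee} & \cite{BGL,GanLi} & This work\\ \hline
Agents' Choice & None & Misreport contexts & Any signal & Signal from private set & Sensors from private set\\ \hline
Competing Agents & Yes & Yes & Yes & No & Yes\\ \hline
Rule Designed for Incentives & No & Yes & No & Yes & Yes\\ \hline
Online Learning & Yes & Yes & No & No & Yes\\ \hline
Solution Concept & N/A & (Approximate) Nash & Nash & Best response & Dominant strategies\\ \hline
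\end{tabular}
\end{table*}

Table~\ref{T1} summarizes the closest work. The regret bound of~\cite{HCL} has been sharpened in related models of contextual combinatorial bandits, e.g., by adaptive discretization~\cite{Nika}. The observed context dimensions are exogenous there, and our Theorem~\ref{Th2} applies regardless of the regret rate. In~\cite{Singla}, participants of a sensing system are paid for sharing private information. We keep the fixed prices of~\cite{HCL} and use only the selection itself.

In strategic contextual bandits~\cite{Buening}, arms misreport their contexts in order to be selected more often. Sublinear regret in equilibrium is obtained by comparing reports with rewards, assuming that no arm ever under-reports its value. Such a comparison cannot detect a withheld sensor, since the resulting estimates are correct on average.

Withholding a sensor is a restricted form of Bayesian persuasion~\cite{KG}. Banerjee, Munagala, Shen and Wang~\cite{Banerjee} study independent agents who may choose \textit{arbitrary} signals about their quality and are ranked by posterior mean. They observe that silence can be more profitable than disclosure. They bound the price of anarchy by $22.19$, or by $4$ for identical agents who only value being selected, and show that it can approach $2$. We treat agents who only value being selected, allow their sets of signals to be limited and private, and design the selection rule. The resulting factor is $4/3$, in dominant strategies.

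The closest mechanisms concern a single agent. Bergemann, Gan and Li~\cite{BGL} show that a receiver who knows neither the sender's preferences nor her feasible signals should fix the marginal distribution of his action, and act optimally subject to this \textit{quota}. Gan and Li~\cite{GanLi} show that an agent discloses all of her feasible options exactly when her promised utility is monotone in the disclosed set, and they characterize the optimal promises. We take the idea of quotas and the role of monotonicity from these works. Our problem is to divide the quotas among many competing agents without a prior, and to honor them when every single task has a hard budget.

We also use three known ideas. Our weights are based on pooling the best outcomes until their mean falls to a threshold, as in~\cite{KG}. Our feasibility proof uses the separation argument behind Border's theorem~\cite{Border,CKM}. The LCs send randomized ranks, as in conformal prediction~\cite{Vovk}. The constant $3/4$ also appears, through a similar quadratic inequality, in the analysis of bidding with money for a divisible resource~\cite{JT}.

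\section{System Model}\label{S3}
\subsection{Mobile Crowdsourcing Platform}
We follow~\cite{HCL}. There is a set $\cW$ of $W$ workers. Task $t=1,\dots,T$ has a context $c_t\in[0,1]^C$, a set $\cW_t\subseteq\cW$ of available workers, and a budget that allows at most $m_t\in\{1,\dots,W\}$ requests. The sequence $(c_t,\cW_t,m_t)_t$ is arbitrary, fixed in advance and revealed task by task. We write $y_{t,i}=1$ if worker $i\in\cW_t$ is requested for task $t$, and $y_{t,i}=0$ otherwise. The constraint $\sum_i y_{t,i}\le m_t$ must hold for every task with probability one.

\subsection{Context-Specific Worker Performance}
Worker $i$ has $X_i\ge0$ sensors to whose use she has no privacy objection. The MCSP does not know $X_i$. It knows a bound $X\ge\max\{1,X_1,\dots,X_W\}$, such as the number of sensors that the application supports. Let $D:=X+C$.

At task $t$, worker $i$ has a personal context $x_{t,i}\in[0,1]^{X_i}$. If requested, she delivers a performance $p_{t,i}\in[0,1]$, where a declined task counts as $0$, and
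\[
\E[p_{t,i}\mid x_{t,i}]=\theta_i(x_{t,i},c_t).
\]
The function $\theta_i$ is unknown. Observing the performance in a completed task requires a quality assessment.

\begin{Assumption}[Independent contexts]\label{A1}
The pairs $(x_{t,i},p_{t,i})$ are independent over all $(t,i)$. The unknown distribution of $x_{t,i}$ may depend on $i$, but not on $t$.
\end{Assumption}

The analysis in~\cite{HCL} allows arbitrary personal contexts. Here some stochastic model is needed, so that expected performance remains defined when a sensor is withheld. Assumption~\ref{A1} matches the synthetic experiments in~\cite{HCL}.

\subsection{Problem Formulation}
First, the MCSP announces its algorithm. Then each worker chooses, once, a set $J_i\subseteq\{1,\dots,X_i\}$ of \textit{permissions}. Her LC is trusted software and sees only these coordinates of $x_{t,i}$. A withheld sensor cannot be distinguished from a missing one.

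A worker wants to be requested. Under the profile $J=(J_i)_{i\in\cW}$, her payoff is $N_i(J):=\sum_t\Pr(y_{t,i}=1)$. We call an algorithm \textit{permission-monotone} if enlarging $J_i$, with the other permissions fixed, never lowers $\Pr(y_{t,i}=1)$ for any task $t$. Granting all sensors is then a dominant strategy. This remains true if tasks are weighted, e.g., by prices or by acceptance rates that depend only on the task.

The expected cumulative performance is
\[
\Gamma(J):=\E\sum_{t=1}^T\sum_{i\in\cW_t}y_{t,i}p_{t,i}.
\]
Let $\tp_m$ denote the sum of the $m$ largest entries of a nonnegative vector, or of all entries if there are fewer. The \textit{oracle} knows all $\theta_i$, reads all sensors and obtains
\[
\Gamma^*:=\sum_{t=1}^T\E\tp_{m_t}\bigl((\theta_i(x_{t,i},c_t))_{i\in\cW_t}\bigr).
\]
Define $\Gamma^*(J)$ in the same way, with each $\theta_i(x_{t,i},c_t)$ replaced by its conditional expectation given the granted coordinates. The regret in the sense of~\cite{HCL} is $R_J(T):=\Gamma^*(J)-\Gamma(J)$. We instead compare $\Gamma(J)$ with $\Gamma^*$, for the profile $J$ that the workers choose.

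\section{A Permission-Monotone Hierarchical Online Learning Algorithm}\label{S4}
We call the algorithm \textit{Hierarchical Quota Learning} (HQL). It separates two decisions. \textit{How often} a worker is requested depends on the distribution of her estimated performance, in a way that never penalizes a more informative distribution. \textit{When} she is requested depends on her current context.

Set
\[
h:=\lceil T^{1/(3\alpha+D)}\rceil,\qquad n:=\lceil h^{X+2\alpha}\rceil,
\]
where $\alpha\in(0,1]$ is the smoothness parameter of Assumption~\ref{A2} below. Every context dimension is cut into $h$ disjoint intervals of equal length. This gives $h^C$ \textit{task cubes} $Q$ and, for worker $i$, $h^{|J_i|}$ \textit{personal cubes} $z$. Each worker is explored $n$ times per task cube. Unlike in HCL, neither the grid width nor the exploration schedule depends on the permissions.

\begin{algorithm}
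\caption{HQL@LC: Worker $i$ at a task with $c_t\in Q$, $i\in\cW_t$.}\label{Alg1}
\begin{algorithmic}[1]
\Statex For each $Q$, keep separate variables $n_z,\hat\theta_z,M_z$, initially $0$.
\State Find the current personal cube $z$
\If{$\sum_{z'}n_{z'}<n$}
 \If{the MCSP requests worker $i$}
  \State Assess the performance $p$
  \State $\hat\theta_z\gets(n_z\hat\theta_z+p)/(n_z+1)$, $n_z\gets n_z+1$
  \State If now $\sum_{z'}n_{z'}=n$, send $F_{i,Q}$ from \eqref{hist}
 \EndIf
\Else
 \State $M_z\gets M_z+1$
 \State Send the rank $U_{t,i}$ from \eqref{rank}
\EndIf
\end{algorithmic}
\end{algorithm}

The LC runs Alg.~\ref{Alg1}. When the exploration of $Q$ is complete, it freezes its estimates and sends their histogram
\begin{equation}\label{hist}
F_{i,Q}(v):=\frac1n\sum_{z:\,\hat\theta_z\le v}n_z ,
\end{equation}
which carries no cube labels. At each later task in $Q$, it reports how the current cube $z$ compares with those seen since the exploration ended, including the current one:
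\begin{equation}\label{rank}
U_{t,i}:=\frac{\sum_{z':\hat\theta_{z'}<\hat\theta_z}M_{z'}+\xi\sum_{z':\hat\theta_{z'}=\hat\theta_z}M_{z'}}{\sum_{z'}M_{z'}} .
\end{equation}
Here $\xi$ is a fresh uniform random number in $(0,1)$. The rank is exactly uniform, however poor the estimates are. Hence the MCSP knows the distribution of $v_{t,i}:=F_{i,Q}^{-1}(U_{t,i})$ exactly, where $F^{-1}$ denotes the quantile function.

The MCSP uses the following \textit{quota rule}. Its input is an integer $m\ge1$ and independent values $v_i\in[0,1]$, $i\in\cR$, with known, finitely supported distributions $F_i$. For $u\ge0$ and $q>0$, let
\begin{equation}\label{g}
g_i(u):=\int_{(1-u)_+}^1F_i^{-1}(r)\,dr,\qquad \phi_i(q):=\frac{g_i(3q)}{3q},
\end{equation}
where $(\cdot)_+$ is the positive part. Thus $g_i(u)$ is the most that worker $i$ can deliver when she is requested with probability at most $u$. Let $\phi_i(0)$ be the largest value in the support of $F_i$. Then $\phi_i$ is continuous and nonincreasing.

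We call weights $q_i\ge0$ with $\sum_iq_i=m$ \textit{balanced} if there is a level $\tau\ge0$ such that
\begin{equation}\label{bal}
\phi_i(q_i)\le\tau\ \text{ for all }i,\text{ with equality if }q_i>0.
\end{equation}
These are the optimality conditions for maximizing the concave function $\sum_i\int_0^{q_i}\phi_i$ over the simplex. The balanced weights therefore form a nonempty compact set, and the rule takes its lexicographically largest element. The \textit{quota} of worker $i$ is $s_i:=s(q_i)$, where $s(0):=0$ and
\begin{equation}\label{s}
s(q):=\max_{0\le u\le1}\Bigl(u-\frac{u^2}{4q}\Bigr)=
\begin{cases}q,&q\le\frac12,\\ 1-\frac1{4q},&q\ge\frac12.\end{cases}
\end{equation}
Finally, the rule uses a randomized map from $v=(v_i)_i$ to $y\in\{0,1\}^{\cR}$ that solves
\begin{equation}\label{LP}
\max\ \E\sum_iv_iy_i\quad\text{s.t.}\quad\sum_iy_i\le m,\quad \E y_i=s_i\ \ \forall i.
\end{equation}
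This is a finite linear program, and Lemma~\ref{L4} shows that it is feasible. If no weight exceeds $1/2$, exactly $m$ workers are requested. Otherwise, part of the budget is sometimes left unused. Alg.~\ref{Alg2} summarizes the operation of the MCSP.

\begin{algorithm}
\caption{HQL@MCSP: Selection at a task with $c_t\in Q$.}\label{Alg2}
\begin{algorithmic}[1]
\State Broadcast $c_t$
\State $\cR_t\gets$ available workers already explored $n$ times in $Q$
\State $o_t\gets\min\{m_t,|\cW_t\setminus\cR_t|\}$, $k_t\gets m_t-o_t$
\State Explore the $o_t$ workers of $\cW_t\setminus\cR_t$ with lowest indices
\State Receive $U_{t,i}$ and set $v_{t,i}\gets F_{i,Q}^{-1}(U_{t,i})$ for $i\in\cR_t$
\If{$k_t\ge|\cR_t|$}
 \State Request all workers in $\cR_t$
\ElsIf{$k_t\ge1$}\Comment{QUOTA PHASE}
 \State Apply the quota rule to $k_t$ and $(F_{i,Q},v_{t,i})_{i\in\cR_t}$
\EndIf
\end{algorithmic}
\end{algorithm}

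\section{Theoretical Analysis}\label{S5}
\subsection{Incentives and Performance Guarantee}
The performance bound uses the smoothness condition of~\cite{HCL}. The statement on incentives does not need it.

\begin{Assumption}[H\"older continuity]\label{A2}
There are $L>0$ and $0<\alpha\le1$ such that $|\theta_i(x,c)-\theta_i(x',c')|\le L\|(x,c)-(x',c')\|_2^\alpha$ for all workers $i$ and all joint contexts.
\end{Assumption}

\begin{Theorem}[Guarantee of HQL]\label{Th1}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(a)] HQL is permission-monotone.
\item[(b)] If Assumption~\ref{A2} also holds and $J$ grants all sensors, then
\[
\Gamma(J)\ge\tfrac34\Gamma^*-\bigl(11\cdot2^D+2LD^{\frac\alpha2}\bigr)\,W\,T^{\frac{2\alpha+D}{3\alpha+D}}.
\]
\end{itemize}
\end{Theorem}

Theorem~\ref{Th1} is proved in Appendix~\ref{AppA}. The exponent of $T$ is that of the regret bound of HCL in dimension $D$. The core of the proof is a statement about a single task: the quotas are monotone in the convex order, and the value of \eqref{LP} is at least $\frac34\E\tp_m(v)$ for every $m$ (Lemmas~\ref{L1} and~\ref{L4}). It applies to any selection among independent agents with finite signals.

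Indifference between permission sets can be removed at negligible cost.

\begin{Corollary}[All equilibria]\label{C1}
Modify HQL as follows. In each quota phase, with probability $1/T$, skip the quota rule, draw $i$ uniformly from $\cR_t$ and request her with probability $|J_i|/X$. Under Assumptions~\ref{A1} and~\ref{A2}, the bound of Theorem~\ref{Th1}(b), reduced by $W$, then holds in every Nash and every Bayes--Nash equilibrium.
\end{Corollary}

The proof is in Appendix~\ref{AppD}.

\subsection{Failure of Algorithms with Sublinear Regret}
\begin{Theorem}[Withholding is dominant]\label{Th2}
Let $1\le m<W$ and $\varepsilon>0$. There is an instance with $m_t=m$, $\cW_t=\cW$ and $X_i=C=1$ that satisfies Assumptions~\ref{A1} and~\ref{A2} and has the following property. If an algorithm has $R_J(T)=o(T)$ for every $J$, then for all large $T$, withholding is strictly dominant for every worker, and the resulting performance is at most $(m/W+\varepsilon)\Gamma^*$.
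\end{Theorem}

The proof is in Appendix~\ref{AppB}. The theorem covers HCL, by \cite[Theorem~1]{HCL}. For comparison, requesting $m$ workers uniformly at random always yields at least $(m/W)\Gamma^*$.

\subsection{Upper Bound on Attainable Performance}
Consider $W=2m$ workers who are always available, and let $m_t=m\ge2$ and $\mu:=1/m^2$. Independently and with probability $1/2$, each worker is \textit{equipped}, which only she knows. An equipped worker has one sensor, with $x_{t,i}\sim\mathrm{Bernoulli}(\mu)$ and $p_{t,i}=x_{t,i}$. An unequipped worker has no sensor, and $p_{t,i}\sim\mathrm{Bernoulli}(\mu)$. Each realization satisfies Assumptions~\ref{A1} and~\ref{A2}.

\begin{Theorem}[Optimality of $3/4$]\label{Th3}
Consider any algorithm. It may know the above prior and centrally observe all granted contexts and all past performances. For every $T$ and every, possibly mixed, Bayes--Nash equilibrium of the workers,
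\[
\E\Gamma(J)\le\frac{3}{4(1-m^{-1/2})}\,\E\Gamma^* ,
\]
where the expectations are over equipment and permissions.
\end{Theorem}

The proof is in Appendix~\ref{AppC}. For fixed $m$, the prior is supported on finitely many instances and $\E\Gamma^*$ is linear in $T$. Letting $m$ grow shows that no algorithm guarantees $\rho\,\Gamma^*-o(T)$ in equilibrium on all instances with a constant $\rho>3/4$. Requiring dominant strategies, local contexts and no prior therefore costs nothing in the worst case.

\subsection{Storage and Communication Requirements}
LC $i$ stores three numbers per joint cube, hence at most $3h^{X_i+C}$ numbers. As in HCL, it sends at most one scalar per task. Its histograms add at most $2h^{X_i+C}=o(T)$ scalars over the whole run. The additional effort lies with the MCSP, which stores the histograms and solves \eqref{LP} instead of sorting. We do not analyze the running time of this step.

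\subsection{Worker Quality Assessment Requirements}
\begin{Corollary}[Number of assessments]\label{C2}
Under HQL, each worker is assessed at most $2^{D+3}T^{\frac{2\alpha+D}{3\alpha+D}}$ times.
\end{Corollary}

The proof is in Appendix~\ref{AppD}.

\section{Numerical Results}\label{S6}
We illustrate the selection rules with known distributions. The numbers are computed in closed form and are not simulations. Let $W=10$ and $m=1$. Each of $k\le9$ workers has a sensor that reads $1$ with probability $0.02$ and $0$ otherwise, and her performance equals the reading. The other workers have no sensor and expected performance $0.018$.

The oracle obtains $1-0.98^k+0.018\cdot0.98^k$ per task. Under ranking by expected performance with uniform tie-breaking, a worker gets at most $2\%$ of the requests if she grants her sensor, and at least $0.98^8/9>9\%$ if she withholds it. All sensors are withheld, and the MCSP obtains $0.02$.

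Under the quota rule, let all sensors be granted. For $k\le2$, the level is $\tau=0.018$, each worker with a sensor has quota $10/27$, and the MCSP obtains $1-0.98^k+0.018(1-10k/27)$. For $k\ge3$, each of them has quota $1/k$ and the MCSP obtains $1-0.98^k$. Table~\ref{T2} shows that ranking is hardly better than random selection.

\begin{table}[!t]
\caption{Performance per task relative to the oracle.}
\label{T2}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Rule & $k=1$ & $k=2$ & $k=5$ & $k=9$\\ \hline
Quota rule & $0.83$ & $0.78$ & $0.86$ & $0.92$\\ \hline
Ranking & $0.53$ & $0.35$ & $0.18$ & $0.11$\\ \hline
Random & $0.48$ & $0.32$ & $0.17$ & $0.11$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{S7}
When workers control their sensors, sublinear regret is compatible with performance at the level of random selection. Quotas that never penalize information restore $3/4$ of the oracle's performance, they can be learned online in the hierarchical architecture, and no algorithm guarantees a larger constant. We leave open the best constant for a fixed $m$, for correlated worker contexts, and for workers whose benefit from a request depends on their personal context.

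\appendices
\section{Proof of Theorem~\ref{Th1}}\label{AppA}
Lemmas~\ref{L1}--\ref{L4} concern one application of the quota rule. Lemmas~\ref{L5} and~\ref{L6} concern learning.

\begin{Lemma}[Monotonicity of quotas]\label{L1}
Replace $F_i$ by a distribution $F_i'$ with $\int(v-r)_+\,dF_i'\ge\int(v-r)_+\,dF_i$ for all $r\ge0$, and keep the other distributions. Then $s_i$ does not decrease.
\end{Lemma}
\begin{IEEEproof}
For $u>0$, we have $g_i(u)=\min_{r\ge0}\{ru+\E(v_i-r)_+\}$. The minimum is attained at $F_i^{-1}(1-u)$ if $u<1$, and at $0$ otherwise. Hence the new function $\tilde\phi_i$ satisfies $\tilde\phi_i\ge\phi_i$.

Let $(q,\tau)$ and $(q',\tau')$ be the old and the new weights and levels. Suppose that $q_i'<q_i$. Then $q_j'>q_j$ for some $j$, and \eqref{bal} gives
\[
\tau'\ge\tilde\phi_i(q_i')\ge\phi_i(q_i)=\tau\ge\phi_j(q_j)\ge\phi_j(q_j')=\tau'.
\]
So $\tau'=\tau$, $\phi_i=\tilde\phi_i=\tau$ on $[q_i',q_i]$, and $\phi_j=\tau$ on $[q_j,q_j']$. Thus $q$ stays balanced if a little weight is moved from $i$ to $j$, and $q'$ stays balanced if a little weight is moved from $j$ to $i$. One of these moves is a lexicographic increase, which is a contradiction. Hence $q_i'\ge q_i$, and the claim follows since $s$ is increasing.
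\end{IEEEproof}

Next, we construct a good solution of \eqref{LP}. Write $v_i=F_i^{-1}(U_i)$ with independent uniform $U_i$, and let $A_i:=\{U_i>1-3q_i\}$. By \eqref{g} and \eqref{bal},
\begin{equation}\label{Ai}
\Pr(A_i)=\min\{1,3q_i\},\qquad\E[v_i1_{A_i}]=3\tau q_i.
\end{equation}
Outside $A_i$, we have $v_i\le\phi_i(q_i)\le\tau$.

Let $y^*$ select the $m$ largest values among those strictly above $\tau$, or all of them if there are fewer, with ties broken by index. Put $u_i:=\E y_i^*$ and $w_i:=\E[v_iy_i^*]$. Since $y_i^*\le1_{A_i}$,
\begin{equation}\label{uw}
u_i\le\min\{1,3q_i\},\qquad w_i\le3\tau q_i.
\end{equation}
Moreover, $\tp_m(v)\le m\tau+\sum_iy_i^*(v_i-\tau)$, so that
\begin{equation}\label{opt}
\E\tp_m(v)\le\sum_i\bigl(w_i+\tau(q_i-u_i)\bigr).
\end{equation}
Workers with $q_i=0$ contribute nothing to this sum and have quota $0$. We omit them from now on.

Call $\omega_i:=(v_i,1_{A_i})$ the \textit{state} of worker $i$, and let $\Omega_i$ be the finite set of her states of positive probability. With $\chi_i^*:=\E[y_i^*\mid\omega_i]$, define a \textit{target} $\chi_i$ on $\Omega_i$ by
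\[
\chi_i:=\begin{cases}
\frac34\chi_i^*+\frac14\bigl(1-\frac{u_i}{q_i}\bigr)1_{A_i},&u_i\le q_i,\\[1mm]
\bigl(1-\frac{u_i}{4q_i}\bigr)\chi_i^*,&u_i>q_i.
\end{cases}
\]
It is nonnegative by \eqref{uw} and vanishes outside $A_i$.

\begin{Lemma}[Properties of the targets]\label{L2}
We have $\E\chi_i\le s_i$ and $\E[v_i\chi_i]\ge\frac34\bigl(w_i+\tau(q_i-u_i)\bigr)$.
\end{Lemma}
\begin{IEEEproof}
We drop the index $i$. If $u>q$, then $\E\chi=u-u^2/(4q)\le s(q)$, and \eqref{uw} gives
\[
\E[v\chi]=\tfrac34w-\tfrac{u-q}{4q}\,w\ge\tfrac34w-\tfrac34\tau(u-q).
\]
If $u\le q$, the second claim holds with equality by \eqref{Ai}. Further, $\E\chi=\frac34u+\frac14(1-u/q)\min\{1,3q\}$ is nondecreasing in $u$. If $q\le1$, it is at most its value at $u=q$, which is $q-q^2/(4q)\le s(q)$. If $q>1$, it is at most its value at $u=1$, which is $s(q)$.
\end{IEEEproof}

The next lemma shows that targets and quotas together fit into the budget. For $B\subseteq\Omega_i$, define
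\[
\psi_i(B):=\begin{cases}\E[\chi_i1_{\{\omega_i\in B\}}],&B\ne\Omega_i,\\ s_i,&B=\Omega_i.\end{cases}
\]

\begin{Lemma}[Capacity inequality]\label{L3}
For all sets $B_i\subseteq\Omega_i$,
\begin{equation}\label{cap}
\sum_i\psi_i(B_i)\le\E\min\Bigl\{m,\sum_i1_{\{\omega_i\in B_i\}}\Bigr\}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $K:=\{i:B_i=\Omega_i\}$. If $|K|\ge m$, the right side is $m$ and the left side is at most $\sum_is_i\le m$. So let $m':=m-|K|\ge1$. For $i\notin K$, define
\begin{gather*}
E_i:=\{\omega_i\in B_i\}\cap A_i,\\
a_i:=\Pr(E_i)/q_i,\qquad b_i:=\E[y_i^*1_{E_i}]/q_i.
\end{gather*}
Then $b_i\le a_i\le3$ and $b_i\le u_i/q_i$. With $N:=\sum_{i\notin K}1_{E_i}$, put
\[
\gamma:=\frac{m'}m,\qquad\eta:=\E\Bigl(1-\frac N{m'}\Bigr)_+,\qquad\bar a:=\frac{\E N}{m}.
\]
The right side of \eqref{cap} is at least
\[
|K|+\E\min\{m',N\}=m(1-\gamma\eta).
\]

\textit{Step 1: Two aggregate bounds.} We have $\sum_{i\notin K}y_i^*1_{E_i}\le\min\{m,N\}\le\frac m{m'}\min\{m',N\}$. Hence
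\begin{equation}\label{bsum}
\sum_{i\notin K}q_ib_i\le m(1-\eta).
\end{equation}
Bernoulli's inequality gives $(1-N/m')_+\le(1-1/m')^N$, where $0^0=1$. Since the events $E_i$ are independent,
\begin{equation}\label{eta}
\eta\le\prod_{i\notin K}\Bigl(1-\frac{\Pr(E_i)}{m'}\Bigr)\le e^{-\bar a/\gamma}.
\end{equation}

\textit{Step 2: A bound for each worker.} For $\delta\in[0,1]$, let
\[
\kappa:=\Bigl(\frac14-\frac{(1-\delta)^2}3\Bigr)_+ .
\]
Then $\kappa\le\delta$, since $\delta-\frac14+\frac{(1-\delta)^2}3=\frac{(1+2\delta)^2}{12}$. For all real $b$,
\begin{equation}\label{tan}
b-b^2/4\le(1-\delta)^2+\delta b,
\end{equation}
because the difference is $(1-\delta-b/2)^2$. Applying \eqref{tan} to $b=u/q_i$ with $0\le u\le1$ and using \eqref{s} gives
\begin{equation}\label{inK}
\psi_i(B_i)=s_i\le(1-\delta)^2q_i+\delta\qquad(i\in K).
\end{equation}
For $i\notin K$, we claim that
\begin{equation}\label{notK}
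\psi_i(B_i)/q_i\le(1-\delta)^2+(\delta-\kappa)b_i+\kappa a_i.
\end{equation}
If $u_i>q_i$, the left side is at most $b_i-b_i^2/4$, and \eqref{notK} follows from \eqref{tan} and $a_i\ge b_i$. If $u_i\le q_i$, the left side is at most $\frac34b_i+\frac14(1-b_i)a_i$. This bound and the right side of \eqref{notK} are affine in $a_i\in[b_i,3]$, so it suffices to compare them at the endpoints. At $a_i=b_i$, the comparison is \eqref{tan}. At $a_i=3$, the bound equals $\frac34$, and $\frac34\le(1-\delta)^2+3\kappa$ by the definition of $\kappa$.

We sum \eqref{inK} and \eqref{notK}, and use $\sum_iq_i=m$ and \eqref{bsum}:
\begin{align*}
&\frac1m\sum_i\psi_i(B_i)\\
&\le(1-\delta)^2+\delta(1-\gamma)+(\delta-\kappa)(1-\eta)+\kappa\bar a\\
&=1-\gamma\eta-(\delta-\eta)(\gamma-\delta)+\kappa(\bar a-1+\eta).
\end{align*}
It remains to find $\delta\in[0,1]$ with
\begin{equation}\label{goal}
\kappa(\bar a-1+\eta)\le(\delta-\eta)(\gamma-\delta).
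\end{equation}

\textit{Step 3: Choice of $\delta$.} If $\bar a\le1-\eta$, take $\delta=\eta$. If $\eta\le\frac18$, also take $\delta=\eta$, which gives $\kappa=0$. In the remaining case, let $\ell:=\ln(1/\eta)$. By \eqref{eta}, $1-\eta<\bar a\le\gamma\ell$. Hence $\eta<1$ and
\[
\gamma>\gamma_0:=\frac{1-\eta}{\ell}=\int_0^1\eta^r\,dr.
\]

If $\frac18<\eta\le\frac14$, take $\delta=0.4$, so that $\kappa=0.13$. It suffices to show
\[
0.13\,(\gamma\ell-1+\eta)\le(0.4-\eta)(\gamma-0.4).
\]
Both sides are affine in $\gamma\in[\gamma_0,1]$. At $\gamma=\gamma_0$, the left side is $0$ and the right side is positive, since $\gamma_0\ge7/(8\ln8)>0.42$. At $\gamma=1$, the left side is convex in $\eta$ and the right side is affine. For $\eta=\frac18$, the left side is below $0.157$ and the right side is $0.165$. For $\eta=\frac14$, the left side is below $0.083$ and the right side is $0.09$.

If $\frac14<\eta<1$, take $\delta=\sqrt\eta>\frac12$. Then $\ell=2\ln(1/\delta)\le(1-\delta^2)/\delta$. This gives $\gamma>\gamma_0\ge\delta$ and $\bar a-1+\eta\le(1-\delta^2)(\gamma-\delta)/\delta$. The right side of \eqref{goal} equals $\delta(1-\delta)(\gamma-\delta)$. So \eqref{goal} follows from
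\[
\delta^2-\kappa(1+\delta)=\tfrac1{12}(2\delta-1)(2\delta^2+5\delta-1)\ge0.
\]
\end{IEEEproof}

\begin{Lemma}[Value of the quota rule]\label{L4}
Problem \eqref{LP} is feasible, and its value is at least $\frac34\E\tp_m(v)$.
\end{Lemma}
\begin{IEEEproof}
Let $\mathcal P$ be the set of all $f=(f_i)_i$ of the form $f_i=\E[y_i\mid\omega_i]$, where $y$ is a randomized selection of at most $m$ workers that depends on the states. Let $\mathcal K$ be the set of all $f$ with $f_i\ge\chi_i$ and $\E f_i=s_i$ for every $i$. Both sets are compact and convex, and $\mathcal K$ is nonempty by Lemma~\ref{L2}.

Suppose that they are disjoint. Then there are functions $\lambda_i$ on $\Omega_i$ with
\begin{equation}\label{sep}
\min_{f\in\mathcal K}\sum_i\E[\lambda_if_i]>\max_{f\in\mathcal P}\sum_i\E[\lambda_if_i].
\end{equation}
Replacing $\lambda_i$ by $(\lambda_i)_+$ leaves the right side unchanged and does not lower the left side, so we may assume $\lambda_i\ge0$. Let $B_i(r):=\{\omega\in\Omega_i:\lambda_i(\omega)>r\}$. The left side of \eqref{sep} is
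\begin{multline*}
\sum_i\Bigl(\E[\lambda_i\chi_i]+(s_i-\E\chi_i)\min_{\Omega_i}\lambda_i\Bigr)\\
=\int_0^\infty\sum_i\psi_i(B_i(r))\,dr.
\end{multline*}
The right side is
\[
\E\tp_m\bigl((\lambda_i(\omega_i))_i\bigr)=\int_0^\infty\!\E\min\Bigl\{m,\sum_i1_{\{\omega_i\in B_i(r)\}}\Bigr\}dr.
\]
This contradicts Lemma~\ref{L3}.

Hence some selection $y$ meets all quotas and satisfies $\E[y_i\mid\omega_i]\ge\chi_i$. By Lemma~\ref{L2} and \eqref{opt}, its value is at least $\frac34\E\tp_m(v)$. Drawing the states from their conditional distribution given $v$ turns $y$ into a randomized map of $v$ with the same quotas and the same value.
\end{IEEEproof}

We now turn to learning. The sets $\cR_t$, the numbers $o_t$ and $k_t$, and the pairs $(t,i)$ used for exploration are determined by the arrival sequence alone. Let $\cD$ consist of the variables $(x_{t,i},p_{t,i})$ of all exploration pairs. By Assumption~\ref{A1}, $\cD$ is independent of the variables of all other pairs. For given permissions, it determines the frozen estimates and the histograms.

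Fix a task $t$ with $c_t\in Q$ and a worker $i\in\cR_t$. Let $z_t$ be her current personal cube, and let $j\ge1$ be the denominator in \eqref{rank}. Let $G$ be the empirical distribution of the $j$ estimates counted there.

\begin{Lemma}[Distribution of the ranks]\label{L5}
Given $\cD$ and $G$, the rank $U_{t,i}$ is uniform on $(0,1)$, and $\hat\theta_{z_t}=G^{-1}(U_{t,i})$. Given $\cD$, the values $v_{t,i}$, $i\in\cR_t$, are independent with distributions $F_{i,Q}$.
\end{Lemma}
\begin{IEEEproof}
Given $\cD$, the $j$ estimates are independent and identically distributed. By symmetry, the last one has distribution $G$ given $\cD$ and $G$. When it equals $v$, the rank \eqref{rank} is uniform on $(G(v-),G(v))$. This proves the first statement. Given $\cD$, the ranks of different workers are functions of disjoint sets of independent variables. This proves the second.
\end{IEEEproof}

\begin{Lemma}[Estimation error]\label{L6}
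If Assumption~\ref{A2} holds and worker $i$ grants all sensors, then $\Delta_{t,i}:=\E|v_{t,i}-\theta_i(x_{t,i},c_t)|$ satisfies
\[
\Delta_{t,i}\le\bigl(LD^{\frac\alpha2}+\tfrac32\bigr)h^{-\alpha}+\frac1{2\sqrt j}.
\]
\end{Lemma}
\begin{IEEEproof}
Let $\pi_z$ be the probability of the personal cube $z$. We ignore cubes with $\pi_z=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_z\sqrt{\pi_z/n}\le\sqrt{h^X/n}\le h^{-\alpha}.
\end{equation}
Condition on the exploration contexts and on $x_{t,i}\in z$. If $n_z\ge1$, then $\hat\theta_z$ estimates $\theta_i(x_{t,i},c_t)$ with bias at most $LD^{\alpha/2}h^{-\alpha}$ and standard deviation at most $1/(2\sqrt{n_z})\le(n_z+1)^{-1/2}$. If $n_z=0$, the error is at most $1=(n_z+1)^{-1/2}$. Since $n_z$ is binomial with parameters $n$ and $\pi_z$, we have $\E[1/(n_z+1)]\le1/(n\pi_z)$. Jensen's inequality and \eqref{cs} give
\[
\E|\hat\theta_{z_t}-\theta_i(x_{t,i},c_t)|\le(LD^{\frac\alpha2}+1)h^{-\alpha}.
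\]

Let $F:=F_{i,Q}$ and $H(v):=\sum_{z:\hat\theta_z\le v}\pi_z$. By Lemma~\ref{L5},
\[
\E|v_{t,i}-\hat\theta_{z_t}|=\E\int_0^1|F^{-1}-G^{-1}|=\E\int_0^1|F-G|.
\]
We have $|F-H|\le\frac12\sum_z|n_z/n-\pi_z|$ everywhere, and the expectation of this bound is at most $\frac12h^{-\alpha}$ by \eqref{cs}. Given $\cD$, $G$ is the empirical distribution of $j$ independent draws from $H$, so $\E|G(v)-H(v)|\le1/(2\sqrt j)$ for all $v$. Adding the three bounds proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Th1}]
(a) Unless task $t$ has a quota phase and $i\in\cR_t$, the value of $y_{t,i}$ does not depend on any permissions. In the remaining case, Lemma~\ref{L5} and \eqref{LP} show that $\Pr(y_{t,i}=1\mid\cD)$ equals the quota of worker $i$.

Fix $\cD$ and enlarge $J_i$. The other workers' histograms do not change. Each personal cube of worker $i$ is split into subcubes. If the cube contains a sample, its estimate is the average of their estimates, weighted by their counts. By Jensen's inequality, $\int(v-r)_+\,dF_{i,Q}$ does not decrease for any $r$. By Lemma~\ref{L1}, her quota does not decrease. Taking the expectation over $\cD$ proves (a).

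(b) Let $\vartheta_t:=(\theta_i(x_{t,i},c_t))_{i\in\cR_t}$. At task $t$, the oracle obtains at most $o_t+\E\tp_{k_t}(\vartheta_t)$, because either $o_t=m_t$ or $o_t=|\cW_t\setminus\cR_t|$.

Given $x_{t,i}$, the performance $p_{t,i}$ is independent of $y_{t,i}$. So HQL obtains $\E\sum_{i\in\cR_t}y_{t,i}\vartheta_{t,i}$ from the workers in $\cR_t$. Outside quota phases, this equals $\E\tp_{k_t}(\vartheta_t)$. In a quota phase, we apply Lemma~\ref{L4} given $\cD$, as Lemma~\ref{L5} allows. Since $\tp_{k_t}$ is $1$-Lipschitz in the $\ell_1$ norm,
\begin{align*}
\E\sum_{i\in\cR_t}y_{t,i}\vartheta_{t,i}
&\ge\tfrac34\E\tp_{k_t}\bigl((v_{t,i})_i\bigr)-\sum_{i\in\cR_t}\Delta_{t,i}\\
&\ge\tfrac34\E\tp_{k_t}(\vartheta_t)-\tfrac74\sum_{i\in\cR_t}\Delta_{t,i}.
\end{align*}
Summing over the tasks yields
\begin{equation}\label{tot}
\tfrac34\Gamma^*-\Gamma(J)\le\tfrac34\sum_to_t+\tfrac74\sum_t\sum_{i\in\cR_t}\Delta_{t,i}.
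\end{equation}

Let $\beta:=\frac{2\alpha+D}{3\alpha+D}$. From $T^{1/(3\alpha+D)}\le h\le2T^{1/(3\alpha+D)}$, we get
\begin{equation}\label{count}
h^Cn\le2h^{D+2\alpha}\le2^{D+3}T^\beta,
\end{equation}
as well as $Th^{-\alpha}\le T^\beta$ and $\sqrt{h^CT}\le2^DT^\beta$. Moreover, $\sum_to_t\le Wh^Cn$. Let $T_Q$ be the number of tasks in $Q$. For a fixed worker, the terms $1/(2\sqrt j)$ of Lemma~\ref{L6} sum to at most $\sum_Q\sqrt{T_Q}\le\sqrt{h^CT}$. The right side of \eqref{tot} is therefore at most
\[
WT^\beta\Bigl(6\cdot2^D+\tfrac74\bigl(LD^{\frac\alpha2}+\tfrac32+2^D\bigr)\Bigr),
\]
which proves (b).
\end{IEEEproof}

\section{Proof of Theorem~\ref{Th2}}\label{AppB}
Let $c_t$ cycle through $1/W,2/W,\dots,1$. Let $\sigma_i:[0,1]\to[1/W,1]$ be continuous and piecewise linear with
\[
\sigma_i(j/W)=\bigl(1+((i+j)\bmod W)\bigr)/W.
\]
At each task the $\sigma_i$ are distinct, and in each cycle every worker has the largest value once and the smallest value once. Fix $0<\mu<1/(2W^2)$. Let $x_{t,i}\sim\mathrm{Bernoulli}(\mu)$, and let the performances be Bernoulli with mean
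\[
\theta_i(x,c)=x+(1-x)\mu^2\sigma_i(c).
\]
A withholding worker has expected performance $\mu+(1-\mu)\mu^2\sigma_i(c)$. Both functions are Lipschitz, so every profile $J$ yields an instance covered by~\cite{HCL}.

Order the workers at task $t$ by putting the withholding workers first and sorting each of the two groups by decreasing $\sigma_i(c_t)$. Let $S_t(J)$ consist of the first $m$ workers. With probability at least $1-W\mu$, all readings at task $t$ are $0$. In that case, $S_t(J)$ is the unique optimal selection given the granted readings. Every other selection loses at least some $\Delta>0$, which does not depend on $t$, $T$ or $J$. Hence
\[
\bigl|N_i(J)-|\{t:i\in S_t(J)\}|\bigr|\le W\mu T+R_J(T)/\Delta.
\]

Let worker $i$ switch from granting to withholding. This never removes her from $S_t$, and it adds her to $S_t$ at least once per cycle. Indeed, if at least $m$ others withhold, she is added at the task where $\sigma_i$ is largest. Otherwise, she is added at the task where $\sigma_i$ is smallest. Her payoff thus rises by at least $\lfloor T/W\rfloor-2W\mu T-o(T)$. For large $T$, this is positive for all of the finitely many choices of the others.

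If all workers withhold, the performance is at most $Tm\mu(1+\mu)$. The oracle obtains at least $1$ whenever some reading is $1$, so $\Gamma^*\ge TW\mu(1-W\mu)$. Choosing $\mu$ small enough completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{Th3}}\label{AppC}
Fix an equilibrium. Let $\pi_i\le\frac12$ be the probability that worker $i$ is equipped and grants her sensor. Let $a_i$ and $b_i$ be the expected fractions of tasks for which she is requested if she grants a sensor and if she does not. The fraction $b_i$ is the same for an unequipped and for a withholding worker, since the algorithm's observations have the same distribution in both cases.

If $\pi_i>0$, the equilibrium condition gives $a_i\ge b_i$. The budget constraint therefore implies
\[
\sum_ib_i\le\sum_i\bigl(\pi_ia_i+(1-\pi_i)b_i\bigr)\le m.
\]
A granting worker delivers at most $\mu$ per task. A worker who grants nothing delivers $\mu b_i$, because $p_{t,i}$ is then independent of $y_{t,i}$. Since $b_i\le1$ and $\pi_i\le\frac12$,
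\[
\frac{\E\Gamma(J)}T\le\mu\sum_i\bigl(\pi_i+(1-\pi_i)b_i\bigr)\le\mu\sum_i\frac{1+b_i}2\le\frac32m\mu.
\]

Let $Y$ be the number of unequipped workers, and let $Z$ be the number of equipped workers with reading $1$ at a given task. The oracle obtains at least $1$ if $Z\ge1$, and $\mu\min\{Y,m\}$ otherwise. As $Z$ is binomial with parameters $2m$ and $\mu/2$,
\[
m\mu-\tfrac12(m\mu)^2\le\Pr(Z\ge1)\le m\mu.
\]
Further, $\E\min\{Y,m\}=m-\frac12\E|Y-m|\ge m-\sqrt{m/8}$. Using $m\mu=1/m$, we obtain
\begin{align*}
\frac{\E\Gamma^*}T&\ge\Pr(Z\ge1)+\mu\E\min\{Y,m\}-m\mu\Pr(Z\ge1)\\
&\ge2m\mu\Bigl(1-\frac3{4m}-\frac1{\sqrt{32m}}\Bigr)\ge2m\mu\bigl(1-m^{-1/2}\bigr).
\end{align*}
Dividing the two bounds completes the proof.\hfill\IEEEQED

\section{Proofs of Corollaries~\ref{C1} and~\ref{C2}}\label{AppD}
\begin{IEEEproof}[Proof of Corollary~\ref{C1}]
Selections made in quota phases do not affect later tasks. In a quota phase, the request probability of $i\in\cR_t$ becomes $1-1/T$ times its value under HQL, plus $|J_i|/(TX|\cR_t|)$. By Theorem~\ref{Th1}(a), granting all sensors is thus strictly dominant for every worker who takes part in a quota phase. The permissions of the other workers affect no selection. Every equilibrium therefore has the performance of the profile that grants all sensors. The modification costs at most $W/T$ per task.
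\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{C2}]
A worker is assessed at most $n$ times in each of the $h^C$ task cubes. The claim follows from \eqref{count}.
\end{IEEEproof}

\end{document}
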